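\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Near-Centralized Regret under Arbitrary Reward Sharing for Decentralized Multi-Armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the decentralized Multi-Armed Bandit (MAB) problem, $M$ players choose among $N$ arms without exchanging information. We study the model in which players on the same arm split its reward in an unknown, possibly adversarial way, and each observes only its own share. A player that always captures the whole reward learns nothing about the others, so existing methods of signaling through collisions fail. It is shown that the performance of a central controller can nevertheless be approached. A deterministic policy has regret $O(\sum_n\log T/\Delta_n)+\mathrm{poly}(N)(\log T+1/\Delta)$, where the $\Delta_n$ are the gaps of the suboptimal arms and $\Delta$ is the smallest of them. Such a bound is known to be impossible when collisions leave the observations unchanged. A second policy attains the centralized asymptotic constant plus a term that does not depend on the gaps and is $O(M)$ when the means are bounded away from zero. We also show that an additive term of order $M$ is necessary when $N\ge2M$. The policies rest on a reduction from reward sharing to a model of wait-free distributed computing.
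\end{abstract}

\section{Introduction}

\subsection{Decentralized Multi-Armed Bandit}

Suppose that $M$ players repeatedly choose among $N$ arms with unknown reward means and wish to maximize their total reward over a horizon $T$. With a central controller, the minimum regret for Bernoulli arms is $(C^*+o(1))\log T$. The constant $C^*$ was found by Lai and Robbins~\cite{LR} for $M=1$ and by Anantharam, Varaiya, and Walrand~\cite{AVW} in general. It grows as $1/\Delta$ when the gap $\Delta$ between the $M$th and the $(M+1)$th best means shrinks. Without a controller, several players may select the same arm. The basic question is how much regret this adds.

The answer depends on what a collision does. Vakili, Liu, and Zhao~\cite{VLZ} proposed a model that assumes almost nothing about it. The colliding players receive shares whose sum is at most the reward of the arm. The division is unknown and may change with the players and with time, and no player is told that it has collided. The model covers lost packets, equal splitting, and capture of a channel by whichever transmitter is momentarily the strongest.

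The Deterministic Sequencing of Exploration and Exploitation (DSEE) of~\cite{VLZ} lets every player sample every arm on a collision-free schedule. Given a lower bound $\Delta_0$ on $\Delta$, it takes on the order of $\log T/\Delta_0^2$ samples per player and arm. Without such a bound its regret is superlogarithmic. To our knowledge, no policy for this model has been shown to have regret $\mathrm{poly}(N)\log T/\Delta$, let alone a leading constant near $C^*$.

\subsection{Coordination through Shared Rewards}

The difficulty is that no message can be sent to a chosen recipient. If one player collides with another in order to signal, the recipient may be given the entire reward and notice nothing. The same reward, however, cannot be given in full to both. We therefore let one set of collisions carry a message in each direction. At least one of the two messages arrives, although the sharing rule decides which.

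This weak guarantee is enough to divide the exploration among the players and to agree on the arms to exploit. Theorem~\ref{thm:finite} gives a deterministic policy whose term in $\log T/\Delta$ matches the usual centralized bound up to an absolute constant. The same policy has worst-case regret $\mathrm{poly}(N)\sqrt{T\log T}$. Theorem~\ref{thm:asym} gives a policy with private coin tosses whose leading constant is $C^*$ plus a term that does not depend on the gaps. Neither policy needs shared randomness or any knowledge of the means or the sharing rule.

\subsection{The Price of Arbitrary Sharing}

When collisions reliably destroy the reward, a player can treat silence as a sign that all is well. Under arbitrary sharing, silence may only mean that the player is capturing every collision. Reassurance must then be paid for. Theorem~\ref{thm:lower} shows that, for $M\ge2$ and $N\ge M+2$, the constant $C^*$ is unattainable on every Bernoulli instance with distinct means in $(0,1)$. For $N\ge2M$ and means in $[1/4,3/4]$, the upper and lower bounds together show that the optimal worst-case excess over $C^*\log T$ is $\Theta(M)\log T$. The price of decentralization in this model is thus additive and linear in the number of players.

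\subsection{Related Work}

Regret lower bounds of up to $M$ times the centralized one were given in~\cite{LZ,BK} for policies that share the best arms in fixed proportions. They apply when no information is drawn from collisions; see the survey~\cite{BPsurvey}. Boursier and Perchet~\cite{SIC} showed that observed collisions can carry messages, and Wang \emph{et al.}~\cite{DPE} attained $C^*$ in that setting with a single exploring player. When collisions are unannounced but yield zero reward, Huang, Combes, and Trinh~\cite{HCT} obtained the centralized order; see~\cite{Gan} for adversarial rewards. Pacchiano, Bartlett, and Jordan~\cite{PBJ} obtained $\mathrm{poly}(N)\log T/\Delta$ when all colliding players draw from a fixed distribution whose mean is at most that of the worst arm. In all these models a collision affects the intended recipient.

The closest results that remain valid under arbitrary sharing avoid collisions altogether and use shared randomness. Bubeck, Budzinski, and Sellke~\cite{BBS} obtained $\mathrm{poly}(N)\sqrt{T\log T}$. Liu and Sellke~\cite{LS} obtained a family of tradeoffs that includes $\mathrm{poly}(N)\log^2T/\Delta^2$. They also proved that no policy has regret $\mathrm{poly}(N,\log T)/\Delta$ for all $\Delta$ when collisions leave the observations unchanged. Theorem~\ref{thm:finite} shows that the constraint on the sum of the shares removes this barrier.

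Several of our tools come from distributed computing. Afek and Gafni~\cite{AG} showed that a network in which at least one of any two processors hears the other is equivalent to wait-free shared memory. Deterministic consensus is impossible in such a network~\cite{SW}. Lemma~\ref{lem:pool} adapts the snapshot argument of~\cite{AG}. Lemma~\ref{lem:agree} combines the midpoint algorithm for approximate agreement~\cite{CFN} with systematic sampling~\cite{Madow}. The policy of Theorem~\ref{thm:asym} uses a tournament tree~\cite{AGTV}, random tie breaking~\cite{BenOr}, and the principle of guessing and then verifying~\cite{Karnin}.

\section{Decentralized MAB with Arbitrary Sharing}

There are $N$ arms and $M$ players, with $2\le M<N$. Each player knows $M$, $N$, the horizon $T\ge N$, the current slot $t$, and its own index. The rewards $X_n(t)\in[0,1]$ are independent across arms and i.i.d.\ over time, with unknown means $\theta_n$, not all zero. A player that is alone on arm $n$ receives $X_n(t)$. If several players choose arm $n$, they receive shares that satisfy
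\begin{equation}\label{eq:share}
Y_{n,m}(t)\ge0,\qquad \sum_m Y_{n,m}(t)\le X_n(t).
\end{equation}
A player observes only what it receives. A \emph{sharing rule} $\rho$ selects the shares as an arbitrary, possibly random, function of all past and present actions, rewards, and coin tosses. This is the model of~\cite{VLZ}, with bounded rewards and nonnegative shares, and with the rule allowed to be adaptive.

Let $\theta_{\sigma(1)}\ge\dots\ge\theta_{\sigma(N)}$ and $S^*=\{\sigma(1),\dots,\sigma(M)\}$. Write $[n]=\{1,\dots,n\}$ and
\[
\mu=\theta_{\sigma(M)},\quad \Delta_n=\mu-\theta_n,\quad \Delta=\Delta_{\sigma(M+1)},\quad \Gamma=\sum_{n=1}^N\theta_n,\quad \lambda=\log T .
\]
The regret $R_T^\pi(\rho)$ of a policy $\pi$ is $T\sum_{n\in S^*}\theta_n$ minus the expected total reward. For $\Delta>0$ and $\mu<1$, the centralized constant is
\[
C^*=\sum_{n\notin S^*}\frac{\Delta_n}{\kl(\theta_n,\mu)},
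\]
where $\kl$ is the Kullback--Leibler divergence between Bernoulli distributions.

Define the \emph{loss} of a slot as $\sum_{n\in S^*}\theta_n$ minus the sum of the means of the arms chosen by exactly one player. It lies between $0$ and $\min\{M,\Gamma\}$, and the regret is at most the expected total loss. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change from line to line.

\section{The Approach}

\subsection{The General Structure}

We replace the deterministic exploration sequence of DSEE by a deterministic sequence of \emph{reservations}, which cost nothing when unused. Time is divided into \emph{cycles} of $P=2MN^2$ slots. The odd slots of each cycle are labeled by the triples $(m,k,j)\in[M]\times[N]\times[N]$. The even slots are available for messages.

Every set $G$ of $M$ arms defines, in each slot, a matching of the players to $G$. In slot $(m,k,j)$, player $m$ is matched to $k$ if $k\in G$, and otherwise to $j$ if $j\in G$. The remaining players are matched to the remaining arms in increasing order. In even slots the whole matching is in increasing order.

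In each cycle a player holds a \emph{working set} of $M$ arms. Its \emph{default} action is the arm to which its own working set matches it. Player $m$ \emph{samples $k$ in place of $j$}, where $j$ is in its working set, by playing $k$ in slot $(m,k,j)$. No other departure from the default is allowed in odd slots.

\begin{lemma}\label{lem:res}
No sample is involved in a collision, whatever the working sets are. If all players hold the same set $G$, default play has loss $\ell(G)=\sum_{n\in S^*}\theta_n-\sum_{n\in G}\theta_n$. A sample of $k$ in place of $j$ then adds $\theta_j-\theta_k$ if $k\notin G$, and nothing if $k\in G$.
\end{lemma}
\begin{IEEEproof}
In slot $(m,k,j)$, no set matches arm $k$ to a player other than $m$. With a common set $G$, the sample is the default action if $k\in G$, and it replaces $j$ otherwise.
\end{IEEEproof}

The decision to sample precedes the slot. We may therefore regard the samples as read from independent tables drawn in advance.

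\subsection{Exchanging Messages through Shared Rewards}

\subsubsection{Calibration}
Let $\Lambda$ be the least multiple of $M$ that exceeds $c_0(N^2+\lambda)$. Player $m$ samples every arm once per cycle until these samples sum to at least $\Lambda$. It does so in place of an arm that it uses for no other sample in that cycle. If this takes $\tau_m$ cycles, the player becomes \emph{calibrated} and sets $\hat\Gamma_m=\Lambda/\tau_m$. Until then $\hat\Gamma_m=0$.

After $\lfloor\Lambda/(1.1\Gamma)\rfloor$ cycles the sum has mean at most $\Lambda/1.1$. After $\lfloor\Lambda/(0.9\Gamma)\rfloor$ cycles it has mean at least $\Lambda/0.9-N\ge1.1\Lambda$. For a large enough $c_0$, the multiplicative Chernoff bound gives
\begin{equation}\label{eq:cal}
\Pr\big(0.9\Gamma\le\Lambda/\tau_m\le1.1\Gamma\ \text{for all }m\big)\ge1-T^{-3}.
\end{equation}

\subsubsection{The Exchange}
An exchange takes place in a \emph{window} of consecutive even slots. The window, the message length $b\ge1$ in bits, and a reliability parameter $h\ge1$ are fixed in advance. Each player acts as a left sender, a right sender, or a bystander.

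For each power of two $n\ge32b$, fix a code $\{0,1\}^b\to[8]^n$ in which distinct codewords agree in at most $n/4$ positions. It can be built greedily, because a random word agrees with a given word in more than $n/4$ positions with probability at most $e^{-n/32}<2^{-b}$. \emph{Level $n$} consists of $64nN$ slots, indexed by $(i,u,v,k)\in[n]\times[8]\times[8]\times[N]$. The window contains as many levels as fit, in increasing order.

Let $H=1000(Nb+h)$ and $\nu_m=H/\hat\Gamma_m\in(0,\infty]$, evaluated at the start of the window. Player $m$ \emph{attends} the levels $n\le8\nu_m$ and \emph{trusts} the levels $\nu_m\le n\le4\nu_m$. It plays its default in slots that it does not attend. In an attended slot $(i,u,v,k)$:
\begin{itemize}
\item a left sender with codeword $x$ plays $k$ if $x_i=u$;
\item a right sender with codeword $y$ plays $k$ if $y_i=v$;
\item in all other cases the player avoids $k$, by playing its default arm or, if that is $k$, some other arm.
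\end{itemize}
At a trusted level, the left sender $m$ \emph{accepts} a codeword $y'$ if its rewards in the $nN$ slots $(i,x_i,y'_i,k)$ sum to less than $\frac58n\hat\Gamma_m$. It \emph{hears} the first message that it accepts, if there is one. The right sender decodes symmetrically.

\begin{lemma}\label{lem:ex}
Suppose that at the start of a window each $\hat\Gamma_m$ is zero or lies in $[0.9\Gamma,1.1\Gamma]$. Let $W^*=c_1N(Nb+h)/\Gamma$ for a suitable $c_1$. A calibrated player attends no slot beyond the first $W^*$. Suppose further that all players follow the procedure and that each side has at most one sender. Then, given the past, the following hold with probability at least $1-e^{-h}$.
\begin{enumerate}
\item[(i)] A sender hears either nothing or the message of the opposite sender. It hears nothing if there is no opposite sender.
\item[(ii)] If both sides have calibrated senders and the window has at least $W^*$ slots, at least one of them hears the other.
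\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The levels $n\le8H/(0.9\Gamma)$ occupy at most $1200NH/\Gamma$ slots, which proves the first claim. A level $n$ trusted by any player satisfies
\[
\frac{H}{1.1\Gamma}\le n\le\frac{4H}{0.9\Gamma}\le\frac{8H}{1.1\Gamma}.
\]
It is therefore attended by all players.

Consider a level trusted by the left sender and a codeword $y'$ that is not being sent from the right. For at least $3n/4$ indices $i$, the left sender is alone on arm $k$ in slot $(i,x_i,y_i',k)$ for every $k$. Its rewards in these slots are independent and have total mean at least $\frac34n\Gamma$. Its other rewards are nonnegative, and the threshold is at most $\frac{11}{16}n\Gamma$. By the Chernoff bound, $y'$ is accepted with probability at most $e^{-H/500}$. For (i), we apply this to two senders, at most three levels each, and $2^b$ codewords.

For (ii), let $\nu$ be the larger of the two senders' values $\nu_m$, and let $n$ be the power of two in $[\nu,2\nu)$. The two values differ by a factor of at most $11/9$, so both senders trust $n$. We have $n\ge H/(1.1N)\ge32b$, and level $n$ fits in the window. In the slots $(i,x_i,y_i,k)$, the total reward of the arms $k$ has mean $n\Gamma$. It exceeds $1.1n\Gamma$ with probability at most $e^{-H/500}$. Otherwise, by~\eqref{eq:share}, one sender receives at most $0.55n\Gamma$ in these slots. Its threshold is at least $\frac9{16}n\Gamma$, so it accepts the true codeword.

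The total failure probability is at most $(6\cdot2^b+1)e^{-H/500}\le e^{-h}$.
\end{IEEEproof}

We say that an exchange \emph{succeeds} if (i) and (ii) hold. An \emph{all-pairs exchange} within a group of players uses one window for each of the $\binom M2$ pairs. Each member sends one message, fixed beforehand, in all of its windows. Nonmembers are bystanders throughout. The all-pairs exchange is \emph{complete} if only true messages are heard and, of any two members, at least one hears the other.

\subsection{Finite-Time Regret}

Complete exchanges solve two problems. The first is to collect data without much duplication. Suppose that data come in \emph{batches}, each identified by its collector and its round. In round $r=1,\dots,M$, every member that knows fewer than $r$ batches collects a new one. The members then send all batches that they know in an all-pairs exchange. Thus every member knows at least $r$ batches before the exchange of round $r$.

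\begin{lemma}\label{lem:pool}
If the exchanges are complete, fewer than $2M$ batches are collected in total.
\end{lemma}
\begin{IEEEproof}
Suppose that $m$ collects a batch in round $r+1\ge2$. After the exchange of round $r$ it knew a set $V$ of exactly $r$ batches, so it had sent $V$. Any other member either heard $V$ or was heard by $m$. In the latter case its message contained at least $r$ batches, all in $V$, and so equaled $V$. Hence, whenever a member collects a batch, all its earlier batches are known to every member.

Now take a member that collects in the last round in which any batch is collected. At the start of that round it knows at most $M-1$ batches. These include every batch that is not the last one of its collector, and there are at most $M$ last ones.
\end{IEEEproof}

The second problem is to agree on a working set. We agree approximately on a time-sharing schedule instead. Let $\mathcal Z$ be the set of vectors $(z_0,\dots,z_N)$ with $z_0=0$, $z_N=M$, and $0\le z_k-z_{k-1}\le1$. For $z\in\mathcal Z$ and $u\in[0,1)$, the set
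\[
G(z,u)=\{k:\lfloor z_k+u\rfloor>\lfloor z_{k-1}+u\rfloor\}
\]
has exactly $M$ elements, by telescoping. A set $S$ of $M$ arms is represented by $z(S)_k=|S\cap[k]|$. In a \emph{midpoint round}, the members send their vectors in an all-pairs exchange. Each then replaces every coordinate by the midpoint of the largest and the smallest value that it has seen in this round, including its own.

\begin{lemma}\label{lem:agree}
Suppose that each member $m$ starts from $z(S_m)$ and holds $z^m$ after $d$ complete midpoint rounds. Then $z^m\in\mathcal Z$, its coordinates are multiples of $2^{-d}$, and $\bigcap_iS_i\subseteq G(z^m,u)\subseteq\bigcup_iS_i$ for all $u$. For any $n$, the sets $G(z^m,u)$ coincide for all but at most $N(nM2^{-d}+1)$ of the values $u\in\{0,1/n,\dots,(n-1)/n\}$.
\end{lemma}
\begin{IEEEproof}
Each round at most doubles the denominators. A constraint $a\le z_k-z_{k-1}\le a'$ is preserved by coordinatewise maxima, minima, and averages. This gives $z^m\in\mathcal Z$. It also shows that the $k$th increment stays equal to $1$ for $k\in\bigcap_iS_i$ and to $0$ for $k\notin\bigcup_iS_i$, which gives the inclusions.

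Suppose that the values of a coordinate lie in $[p,q]$ before a round. Any two members see a common value $v$, so their new values lie in $[(p+v)/2,(q+v)/2]$. The spread is therefore halved in each round and ends at most $M2^{-d}$. For each $k$, the values of $u$ at which the integers $\lfloor z^m_k+u\rfloor$ differ lie in an interval, modulo $1$, of that length. Summing over $k$ proves the last claim.
\end{IEEEproof}

The resulting policy $\pi^{\rm P}$ is given in Fig.~\ref{fig:P}. Its exchanges in epoch $e$ use $h=4\lambda$ and $b=2N^3d_e$, which suffices for both kinds of message. The even slots of each exchange period are divided equally among its windows, so every window has at least $\lfloor n_e/d_e\rfloor$ slots. If a decoding or estimation error makes an instruction impossible, the player plays its default from then on.

\begin{figure}[htbp]
\centering
\fbox{\parbox{0.95\textwidth}{
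\centerline{\underline{\bf The Pooling Policy $\pi^{\rm P}$}}
\begin{itemize}
\item Let $\eps_e=2^{-e}$, $n_e=4^e\Lambda$, and $d_e=2e+\lceil\log_2(MN)\rceil$. Initially each player is \emph{searching}, has all arms \emph{active}, and holds $z([M])$. Calibration starts in the first cycle.
\item Epoch $e=1,2,\dots$ has $3n_e$ cycles. In its cycle $i=0,1,\dots$, the working set is $G(z,i/(3n_e))$, where $z$ is the vector held at the start of the epoch.
\begin{enumerate}
\item \emph{Pooling.} The searching players run the $M$ rounds of Lemma~\ref{lem:pool}, starting with no batches. Each round has $n_e/M$ cycles for collection and then $n_e/M$ cycles for the exchange. A batch lists, for each arm active for its collector, the mean of $n_e/M$ new samples, rounded to a multiple of $\eps_e/(PM)$. The samples are taken in place of an inactive arm of the working set if there is one. Otherwise they replace its arm with the lowest estimate from epoch $e-1$ (any arm if $e=1$).
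\item \emph{Decision.} A searching player $m$ takes $M$ batches that it knows and discards every arm missing from one of them. It estimates each remaining active arm by averaging these batches. It lets $S_m$ be the $M$ arms with the largest estimates and sets $z=z(S_m)$. It then discards every arm whose estimate is more than $4\eps_e$ below the $M$th largest. If only $M$ arms remain, it \emph{settles}.
\item \emph{Agreement.} In the last $n_e$ cycles, the players that are still searching run $d_e$ midpoint rounds.
\end{enumerate}
\item A player that settles in epoch $e$ stops searching and never changes $z$ again. It is a bystander through epoch $e+2$ and ignores all later windows.
\end{itemize}}}
\caption{A deterministic policy for arbitrary sharing.}\label{fig:P}
\end{figure}

\begin{theorem}\label{thm:finite}
For all reward distributions on $[0,1]$ with $\Delta>0$, every sharing rule $\rho$, and every $T\ge N$,
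\begin{equation}\label{eq:finite}
R_T^{\pi^{\rm P}}(\rho)\le c\sum_{n\notin S^*}\frac{\log T}{\Delta_n}+cN^7\log T+\frac{cN^{10}}{\Delta}.
\end{equation}
Moreover, $R_T^{\pi^{\rm P}}(\rho)\le cN^5\sqrt{T\log T}$ for every $\Delta\ge0$.
\end{theorem}
\begin{IEEEproof}
\emph{The good event.} Draw in advance the samples of every arm for each of the $M^2$ possible batches of epoch $e$. Let $\xi_e$ be the largest error, over all arms and all sets of $M$ possible batches, of the average of the rounded batch means. There are at most $N2^{M^2}$ such averages, each of $n_e$ samples. Hoeffding's inequality~\cite{Hoeffding} and the standard bound on the expected maximum of sub-Gaussian variables give
\begin{equation}\label{eq:xi}
\Pr(\xi_e>\eps_e)\le2N2^{M^2}e^{-\Lambda/2}\le T^{-4},\qquad
\E[\xi_e]\le\eps_e\Big(\frac1{PM}+\frac N{\sqrt\Lambda}\Big).
\end{equation}
Let $\mathcal E$ be the event that the bounds in~\eqref{eq:cal} hold, that $\xi_e\le\eps_e$ in every epoch, and that every exchange meeting the hypotheses of Lemma~\ref{lem:ex} succeeds. At most $T$ epochs and $T$ windows begin by time $T$. Hence $\Pr(\mathcal E)\ge1-3T^{-3}$, and the complement contributes at most a constant to the regret. We work on $\mathcal E$.

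\emph{Correctness of the decisions.} Suppose that only true messages have been heard so far. By induction over the epochs, no arm with mean at least $\mu$ is discarded, and the $M$th largest estimate in epoch $e$ is within $\xi_e$ of $\mu$. More precisely:
\begin{enumerate}
\item[(a)] an arm discarded by epoch $e$ has $\Delta_k>2\eps_e$, and an arm that survives the decision of epoch $e$ has $\Delta_k\le6\eps_e$;
\item[(b)] each $S_m$ formed in epoch $e$ contains all arms with mean above $\mu+2\xi_e$ and none with mean below $\mu-2\xi_e$.
\end{enumerate}
If the first player settles in epoch $e$, then $\Delta>2\eps_e$ by (a). All sets $S_m$ formed from epoch $e$ on then equal $S^*$ by (b). Since $\Delta>6\eps_{e+2}$, all players settle by epoch $e+2$, before any player begins to ignore windows. Thus every window with a sender meets the hypotheses of Lemma~\ref{lem:ex}. By induction over time, only true messages are ever heard.

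Let $e^*$ be the first $e$ with $6\eps_e<\Delta$, with $e^*=\infty$ if $\Delta=0$. By the end of epoch $e^*$ all players have settled on $S^*$. Calibration is also over, since $n_{e^*}\ge36\Lambda/\Delta^2\ge36\Lambda/\Gamma$. Let $E$ be the smaller of $e^*+2$ and the last epoch that begins by time $T$. There is no loss after epoch $E$, and $2^E\le48/\Delta$.

\emph{Short epochs.} In epoch $e$ we have $W^*\le c_2N^3d_e\Lambda/\Gamma$ for some $c_2\ge1$. Call the epoch \emph{long} if $n_e\Gamma\ge2c_2N^3d_e^2\Lambda$, and \emph{short} otherwise. Epoch $1$ is short because $\Gamma\le N$. A short epoch $e$ and its successor together lose at most
\[
15Pn_e\Gamma\le cN^6d_e^2\Lambda .
\]

\emph{Long epochs.} A long epoch $e$ is preceded by at least $3n_e/4\ge\Lambda/(0.9\Gamma)$ cycles, so all players are calibrated when it starts. Its windows have at least $W^*$ slots, so its all-pairs exchanges are complete. It remains to consider an epoch $e$ such that both $e-1$ and $e$ are long. We split its slots into three classes.

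The first class consists of the slots attended by some player. There are at most $(M+d_e)M^2W^*$ of them, and each loses at most $\Gamma$. Their total loss is at most $cN^6d_e^2\Lambda$.

The second class consists of the cycles in which the working sets differ. If some player settled by epoch $e-1$, all players hold $z(S^*)$ and there are no such cycles. Otherwise, Lemma~\ref{lem:agree} with $n=3n_e$ and $d=d_{e-1}$ bounds their number by $12\Lambda+N$. They lose at most $cN^4\Lambda$.

In all other slots the players hold a common set $G$. By (b) and Lemma~\ref{lem:agree}, $\ell(G)\le4M\xi_{e-1}$. An arm $j$ that a sample replaces is either inactive or has an estimate no larger than the $M$th largest, so $\theta_j\le\mu+2\xi_{e-1}$. By Lemma~\ref{lem:res}, a sample of $k$ adds at most $2\xi_{e-1}+\max\{\Delta_k,0\}$. By Lemma~\ref{lem:pool}, all players together sample $k$ at most $2n_e$ times. By (a), they do so only if $\Delta_k\le12\eps_e$. The loss in this class is thus at most
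\[
15PMn_e\xi_{e-1}+2n_e\sum_{k:\,0<\Delta_k\le12\eps_e}\Delta_k .
\]

\emph{Summation.} Taking expectations and using~\eqref{eq:xi}, we obtain
\begin{equation}\label{eq:sum}
R_T^{\pi^{\rm P}}(\rho)\le c\sum_{e=1}^E\Big[N^6d_e^2\Lambda+2^e\big(\Lambda+PMN\sqrt\Lambda\big)+4^e\Lambda\!\!\sum_{k:\,0<\Delta_k\le12\eps_e}\!\!\Delta_k\Big].
\end{equation}
We have $N^6d_e^2\le c2^e$ for $e\ge12\log_2N$, so the first terms sum to at most $c\Lambda(2^E+N^7)$. The second terms sum to at most $c2^E(\Lambda+N^{10})$, and the third to at most $c\Lambda\sum_{k\notin S^*}1/\Delta_k$. Since $2^E\le48/\Delta$ and $\Lambda\le c(N^2+\lambda)$, this proves~\eqref{eq:finite}.

For the last claim, the third term in~\eqref{eq:sum} is at most $12N2^e\Lambda$. Either $E=1$ or $3Pn_{E-1}\le T$, and in the latter case $2^E\le2\sqrt{T/(P\Lambda)}$. Hence the regret is at most $c(N^7\Lambda+\sqrt{T\Lambda}+MN\sqrt{PT})$. It is also at most $NT$. The claim follows from $\min\{N^7\Lambda,NT\}\le N^4\sqrt{T\Lambda}$ and $\Lambda\le cN^2\lambda$.
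\end{IEEEproof}

\subsection{The Leading Constant}

To approach $C^*$ itself, we must remove almost all duplicated exploration and spend only on the order of $M\log T$ slots on messages. We let each player guess $S^*$ cheaply. The guess is then verified in many small installments, and one player is elected to carry out each installment.

We cannot afford to make each election reliable at the level $1/T$. Instead, we ensure that a wrong guess survives only if an unlikely event occurs in nearly every round. Let
\[
K=\lceil\lambda^{1/4}\rceil,\qquad L=\lambda/K,\qquad K'=K+M^2+1,\qquad \eta=K^{-1/2},\qquad n_0=\lceil\lambda\rceil .
\]
Fix a binary tree with the $M$ players as leaves and with $M-1$ internal nodes. The \emph{record} of a player lists the rounds and nodes at which it has won or lost, with the outcomes. Two records \emph{clash} if both show a win, or both show a loss, at the same node in the same round. The policy $\pi^{\rm V}$ is given in Fig.~\ref{fig:V}. All of its windows have $\lceil\lambda^2\rceil$ slots. Every player that is not a sender in a window acts as a bystander.

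\begin{figure}[htbp]
\centering
\fbox{\parbox{0.95\textwidth}{
\centerline{\underline{\bf The Verification Policy $\pi^{\rm V}$}}
\begin{enumerate}
\item \emph{Guess.} For $K^2$ cycles, player $m$ holds $[M]$ and samples every arm once per cycle. The $M$ arms with the largest sample means form its guess $S_m$, which becomes its working set. The next $\lceil\lambda^2\rceil$ cycles are allotted to calibration. All players start \emph{live}.
\item \emph{Verification.} There are $K'$ rounds. In each round every live player starts at its leaf, and the internal nodes are processed from the bottom up. A player that reaches a node acts as a sender on the side from which it came.
\begin{enumerate}
\item It sends its guess and record, with $b=N+2MK'$ and $h=L$. If it hears a different guess or a clashing record, it withdraws and ceases to be live.
\item It votes for the opposite side if it heard a message in (a), and for its own side otherwise. In each of $K$ further exchanges, with $b=1$ and $h=K$, it sends its vote. After each one in which it hears a different vote, it redraws its vote with a private fair coin.
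\item It \emph{loses} if it heard a message in (a) and its final vote is for the opposite side. It then stays live but sits out the round. Otherwise it \emph{wins} and moves up.
\end{enumerate}
The round ends with $2n_0$ cycles in which any winner at the root \emph{tests} its guess with new samples. It first takes $n_0$ samples of each arm of $S_m$. Let $w$ be the arm with the smallest sample mean, and let $q$ be this mean minus $\eta$. It then samples each $k\notin S_m$ in place of $w$, once per cycle, until the mean $\hat\theta_{k,s}$ of its $s$ samples satisfies
\[
\hat\theta_{k,s}<q\quad\text{and}\quad s\,\kl(\hat\theta_{k,s},q)\ge L .
\]
The test passes if this happens for every $k\notin S_m$ within $n_0$ cycles. Otherwise the player ceases to be live.
\item \emph{Exploitation.} Live players keep their working sets. The others take $\lceil\lambda^2\rceil$ new samples of every arm and adopt the $M$ arms with the largest sample means. From then on all players play their defaults.
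\end{enumerate}}}
\caption{A policy with a near-centralized leading constant.}\label{fig:V}
\end{figure}

In the rest of this subsection the reward distributions are fixed, with $\Delta>0$ and $\mu<1$, and $T\to\infty$. All estimates are uniform in the sharing rule.

\begin{lemma}\label{lem:safe}
For large $T$, the probability that a player with $S_m\ne S^*$ is live after the last round is at most $2/T$.
\end{lemma}
\begin{IEEEproof}
Condition on the history before the first round, and assume the event in~\eqref{eq:cal}. For large $T$, all players are then calibrated and all windows have at least $W^*$ slots.

Consider a test of a wrong guess $S$. Choose $j\in S\setminus S^*$ and $k\in S^*\setminus S$. By Hoeffding's inequality, $q\le\theta_j<\theta_k$ except with probability $e^{-2n_0\eta^2}\le e^{-L}$. In that case, stopping at $s$ requires $\hat\theta_{k,s}<\theta_k$ and $s\,\kl(\hat\theta_{k,s},\theta_k)\ge L$. For each $s$ this has probability at most $e^{-L}$~\cite[Theorem~1]{Hoeffding}. The test therefore passes with probability at most $(n_0+1)e^{-L}$.

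Call a round \emph{faulty} if a wrong guess passes a test, or if an exchange in step (a) with at most one sender on each side fails to succeed. Given the past, a round is faulty with probability at most $p=M(n_0+2)e^{-L}$. Call a round \emph{quiet} if no player ceases to be live and no pair of records clashes for the first time. At most $M+\binom M2\le M^2$ rounds are not quiet.

Consider a quiet round that is not faulty. We claim that, from every subtree containing a live player, exactly one player moves up, and that all live players in the subtree have the same guess. This holds at the leaves. At an internal node, each side has at most one sender by induction. A lone sender hears nothing in step (a) and wins. If there are two senders, one hears the other and stays live. Their guesses are thus equal and their records do not yet clash. No new clash occurs, so exactly one of them wins. This proves the claim.

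Suppose that a player with a wrong guess is live at the end. In a quiet round that is not faulty, the winner at the root would test this same guess and pass, which is a contradiction. Hence all quiet rounds are faulty, and there are at least $K+1$ of them. The probability of at least $K+1$ faulty rounds is at most
\[
2^{K'}p^{K+1}=\frac1T\,2^{K'}\big(M(n_0+2)\big)^{K+1}e^{-L}.
\]
This is at most $1/T$ for large $T$, because $K\log\lambda=o(L)$. Adding the failure probability in~\eqref{eq:cal} proves the lemma.
\end{IEEEproof}

The proof makes no use of the reliability of the votes. This is why the many exchanges in step (b) can be short.

\begin{theorem}\label{thm:asym}
Let $\bar\theta=\Gamma/N$ be the average of the means. For all reward distributions on $[0,1]$ with $\Delta>0$ and $\mu<1$,
\[
\limsup_{T\to\infty}\ \sup_\rho\frac{R_T^{\pi^{\rm V}}(\rho)}{\log T}\le C^*+cM\frac{\theta_{\sigma(1)}}{\bar\theta}.
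\]
\end{theorem}
\begin{IEEEproof}
All sampling and all exchanges end within $O(\lambda^3)$ slots. The samples in step 3 give a wrong set with probability $e^{-\Omega(\lambda^2)}$. By Lemma~\ref{lem:safe}, all players end with $S^*$ except with probability $O(1/T)$. The expected loss after the first $O(\lambda^3)$ slots is therefore $O(1)$.

Fix $\delta>0$ and let $s_k=\lceil(1+\delta)L/\kl(\theta_k,\mu)\rceil$ for $k\notin S^*$. Call a run \emph{typical} if the following hold.
\begin{itemize}
\item The event in~\eqref{eq:cal} occurs, and all guesses equal $S^*$.
\item Every exchange with at most one sender on each side succeeds.
\item Whenever two opposite senders carry out step (b) with successful exchanges, their final votes agree.
\item In each test, the sample means of the arms in $S^*$ and the table averages $\hat\theta_{k,s_k}$ are within $\eta$ of the true means.
\end{itemize}
Under successful exchanges, equal votes stay equal. If the votes differ, at least one sender tosses a new coin, after which they agree with probability $1/2$. The third condition thus fails at a given node with probability at most $2^{-K}$. Together with Lemma~\ref{lem:ex} and Hoeffding's inequality, this shows that a run is typical with probability $1-e^{-\Omega(K)}$. In the first $O(\lambda^3)$ slots, the other runs contribute $O(\lambda^3)e^{-\Omega(K)}=o(1)$.

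In a typical run, for large $T$, every node has exactly one winner and all players stay live. We verify this by induction over time. If only one of two senders hears the other in step (a), both vote for the sender that heard nothing, and that sender alone wins. If both hear, their common final vote selects one winner. No clash arises. In a test we have $\mu-2\eta\le q\le\mu$ and $\theta_w\le\mu+2\eta$. By continuity of $\kl$, the sampling of arm $k$ stops by $s_k\le n_0$, so the test passes.

We now add up the loss of a typical run. The guess costs $O(K^2)=o(\lambda)$. After it, all working sets equal $S^*$ and default play has no loss. By Lemma~\ref{lem:res}, the tests cost at most
\[
K'\sum_{k\notin S^*}s_k(\Delta_k+2\eta)=\big((1+\delta)C^*+o(1)\big)\lambda .
\]
Calibration takes at most $MN\Lambda/(0.9\Gamma)$ samples, each costing at most $\theta_{\sigma(1)}$. By Lemma~\ref{lem:ex}, the number of attended slots is at most
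\[
K'(M-1)\frac{c_1N}{\Gamma}\big[N(N+2MK')+L+K(N+K)\big]\le(c_1+o(1))\frac{M\lambda}{\bar\theta}.
\]
In such a slot at most three players leave their defaults: the two senders and the player whose default is the signaling arm. Each affects at most two arms, so the slot loses at most $6\theta_{\sigma(1)}$. Letting $\delta\to0$ completes the proof.
\end{IEEEproof}

The ratio $\theta_{\sigma(1)}/\bar\theta$ is always at most $N$, and it is bounded by a constant when the means are bounded away from zero. In particular, the ratio of the bound to $C^*$ tends to one as $\Delta\to0$ with $M$, $N$, and $\mu\in(0,1)$ fixed.

\section{The Price of Arbitrary Sharing}

We now show that the additive term cannot be removed. Only $M+1$ fixed sharing rules are needed. Under $\rho_0$, all colliding players receive zero. Under $\rho_m$, player $m$ always receives the full reward of its arm, and all other colliding players receive zero.

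A policy, which may depend on $T$ and may use shared randomness, is \emph{uniformly good} if its regret is $o(T^a)$ for every $a>0$, under each of $\rho_0,\dots,\rho_M$, on every Bernoulli instance with means in $(0,1)$ and $\Delta>0$. Both policies above are uniformly good.

\begin{theorem}\label{thm:lower}
Let $J=\min\{M,N-M\}\ge2$. Consider Bernoulli arms, labeled so that $1>\theta_1>\dots>\theta_N>0$. Every uniformly good policy $\pi$ satisfies
\[
\liminf_{T\to\infty}\frac{R_T^\pi(\rho_0)}{\log T}>C^* .
\]
Define
\[
\gamma=\log\frac1{1-\theta_1},\qquad \beta=\frac{\theta_M}{\gamma},\qquad \kappa=\frac{N-M}{C^*}\min_{k>M}\frac{\Delta_k}{\kl(\theta_k,\theta_1)}\le1 .
\]
If $\kappa\ge5/6$, the limit inferior is at least $C^*+\frac\beta4\lfloor J/2\rfloor$.
\end{theorem}
\begin{IEEEproof}
Let $\mathbb P$ be the law of the entire history, including all random seeds, under $(\theta,\rho_0)$. Let $N_{m,k}$ count the slots in which player $m$ is alone on arm $k$, and let $D_m$ count its collisions. Each player that collides or plays a suboptimal arm leaves one of the best arms unrewarded. Hence
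\begin{equation}\label{eq:dec}
R_T^\pi(\rho_0)\ge\E\sum_m\Big(\sum_{k>M}\Delta_kN_{m,k}+\theta_MD_m\Big).
\end{equation}
With probability tending to one, the players occupy exactly the arms $1,\dots,M$ in at least half of the slots. Some matching to these arms is then used at least $T/(2M!)$ times. Let $m_j$ be the player that it assigns to arm $M-j+1$. If there is no such matching, let $m_j=j$.

We may assume that the limit inferior is finite. By~\eqref{eq:dec}, we can pass to a subsequence that attains it and along which $\E[N_{m_j,k}]/\lambda\to x_{jk}$ for $k>M$ and $\E[D_{m_j}]/\lambda\to y_j$. With $u_j=\sum_{k>M}\Delta_kx_{jk}$, the limit inferior is at least
\[
V=\sum_{j=1}^M(u_j+\theta_My_j).
\]
We show that
\begin{align}
\sum_{k\in B}x_{jk}\,\kl(\theta_k,\theta_{M-j+1})+\gamma y_j&\ge1\quad\text{for } j\le J,\ B\subseteq[N]\setminus[M],\ |B|=j,\label{eq:local}\\
\sum_{j=1}^Mx_{jk}\,\kl(\theta_k,\theta_M)&\ge1\quad\text{for } k>M.\label{eq:global}
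\end{align}

\emph{Proof of~\eqref{eq:local}.} Fix $j$, $B$, a player $m$, and a small $\eps>0$. Put $i=M-j+1$. Obtain $\theta'$ by raising the means in $B$ to $\theta_i+\eps$. Under $\theta'$, exactly $M$ arms are better than arm $i$. Let $A$ be the event that $m$ plays arm $i$ at least $T/(2M!)$ times.

Define an auxiliary law $\mathbb Q$ on entire histories. Whenever player $m$ chooses an arm $k$, it observes an independent Bernoulli$(\theta'_k)$ variable, whether or not it collides. The observations of all other players are generated as under $(\theta,\rho_0)$. The history of player $m$ has the same law under $\mathbb Q$ as under $(\theta',\rho_m)$, since in both cases it faces a single-player bandit with means $\theta'$. Under $(\theta',\rho_m)$, each of its plays of arm $i$ adds a fixed positive amount to the regret. Thus $\mathbb Q(A)=o(T^{\eps-1})$. With $Z=\log(d\mathbb P/d\mathbb Q)$,
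\[
\mathbb P\big(A,\ Z\le(1-\eps)\lambda\big)\le T^{1-\eps}\,\mathbb Q(A)\to0 .
\]
Under $\mathbb P$, a collision of $m$ on arm $k$ adds $\log\frac1{1-\theta'_k}$ to $Z$. Its collision-free plays of an arm $k\in B$ add i.i.d.\ terms with mean $\kl(\theta_k,\theta_i+\eps)$. Nothing else contributes. Let
\[
I=\sum_{k\in B}N_{m,k}\,\kl(\theta_k,\theta_i+\eps)+D_m\log\frac1{1-\theta_1-\eps}.
\]
On $\{I\le\lambda\}$, the counts $N_{m,k}$ with $k\in B$ are $O(\lambda)$. Kolmogorov's maximal inequality then gives $\mathbb P(I\le\lambda,\ Z>I+\eps\lambda)\to0$. Therefore $\mathbb P(A,\ I\le(1-2\eps)\lambda)\to0$.

This holds for each of the finitely many players. So, with probability tending to one, $I>(1-2\eps)\lambda$ for the player $m_j$. Taking expectations and letting $\eps\to0$ gives~\eqref{eq:local}.

\emph{Proof of~\eqref{eq:global}.} This is the classical argument of~\cite{LR,AVW}. Raise only $\theta_k$, to $\theta_M+\eps$, and let $\mathbb Q$ be the law under these means and $\rho_0$. Let $A$ be the event that arm $M$ is chosen by exactly one player in at least $T/2$ slots. Then $\mathbb P(A)\to1$ and $\mathbb Q(A)=o(T^{\eps-1})$. The preceding argument applies with $I=\sum_mN_{m,k}\,\kl(\theta_k,\theta_M+\eps)$.

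\emph{The strict inequality.} By~\eqref{eq:global}, $\sum_ju_j\ge C^*$. If $V=C^*$, then all $y_j$ vanish. Now~\eqref{eq:local} gives $u_1\ge C^*$ for $j=1$ and $u_2>0$ for $j=2$, a contradiction.

\emph{The additive bound.} Average~\eqref{eq:local} over all $B$ of size $j$, and use $\kl(\theta_k,\theta_{M-j+1})\le\kl(\theta_k,\theta_1)$ and the definition of $\kappa$. This gives $ju_j/(\kappa C^*)+\gamma y_j\ge1$. For every $\alpha\in[0,1]$, it follows that
\[
V\ge(1-\alpha)C^*+\sum_{j=1}^J(\alpha u_j+\theta_My_j)\ge(1-\alpha)C^*+\sum_{j=1}^J\min\Big\{\frac{\alpha\kappa C^*}{j},\,\beta\Big\}.
\]
By convexity, $\kl(\theta_k,\theta_M)\le(\Delta_k/\theta_M)\kl(0,\theta_M)\le\Delta_k/\beta$, so $C^*\ge J\beta$. We may therefore take $s=\lfloor J/2\rfloor$ and $\alpha=\beta s/C^*$. The terms with $j\le s$ are each at least $\kappa\beta$. The remaining terms, of which there are at least $J/2$, are each at least $\kappa\beta s/J$. Thus $V\ge C^*+(\frac32\kappa-1)\beta s$, which is at least $C^*+\beta s/4$ when $\kappa\ge5/6$.
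\end{IEEEproof}

The extra regret is incurred under the familiar zero-reward rule $\rho_0$. It is caused by the mere possibility that some player captures every collision.

\begin{corollary}
Let $N\ge2M\ge4$, and let $\theta$ range over the Bernoulli instances with means in $[1/4,3/4]$ and $\Delta>0$. There are absolute constants $c_3,c_4>0$ such that
\[
c_3M\le\inf_{\pi}\ \sup_{\theta}\ \Big(\limsup_{T\to\infty}\ \sup_\rho\frac{R_T^\pi(\rho)}{\log T}-C^*\Big)\le c_4M ,
\]
where the infimum is over uniformly good policies.
\end{corollary}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:asym}, since $\theta_{\sigma(1)}/\bar\theta\le3$. For the lower bound, take distinct means, $M$ of them close to $0.6$ and the others close to $0.4$. As the two groups contract, $\kappa\to1$. Theorem~\ref{thm:lower} then applies with $J=M$ and $\beta\ge1/(4\log4)$.
\end{IEEEproof}

\section{Conclusion}

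Decentralized players do not need to know how a contested reward is divided. It suffices that the shares are nonnegative and do not add up to more than the reward. This restores the centralized dependence on the gaps, and it reduces the worst-case price of decentralization to $\Theta(M)\log T$ when $N\ge2M$ and the means are bounded away from $0$ and $1$.

Several questions remain. The additive price is determined here only up to a constant factor and in the worst case over instances. We do not know whether the ratio $\theta_{\sigma(1)}/\bar\theta$ in Theorem~\ref{thm:asym} is necessary. That theorem is asymptotic and uses private randomness, and the polynomial factors in Theorem~\ref{thm:finite} have not been optimized. It would also be of interest to treat heavy-tailed rewards and players without preassigned indices.

\begin{thebibliography}{99}

\bibitem{LR} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, 1985.

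\bibitem{AVW} V. Anantharam, P. Varaiya, and J. Walrand, ``Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: I.I.D. rewards,'' \emph{IEEE Trans. Autom. Control}, vol. 32, 1987.

\bibitem{VLZ} S. Vakili, K. Liu, and Q. Zhao, ``Deterministic sequencing of exploration and exploitation for multi-armed bandit problems,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 7, 2013; arXiv:1106.6104.

\bibitem{LZ} K. Liu and Q. Zhao, ``Distributed learning in multi-armed bandit with multiple players,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.

\bibitem{BK} L. Besson and E. Kaufmann, ``Multi-player bandits revisited,'' in \emph{Proc. ALT}, 2018.

\bibitem{BPsurvey} E. Boursier and V. Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.

\bibitem{SIC} E. Boursier and V. Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.

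\bibitem{DPE} P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, ``Optimal algorithms for multiplayer multi-armed bandits,'' in \emph{Proc. AISTATS}, 2020.

\bibitem{HCT} W. Huang, R. Combes, and C. Trinh, ``Towards optimal algorithms for multi-player bandits without collision sensing information,'' in \emph{Proc. COLT}, 2022.

\bibitem{Gan} C. Gan, ``Square-root regret for adversarial multiplayer bandits without collision information or shared randomness,'' arXiv:2610.05688, 2026.

\bibitem{PBJ} A. Pacchiano, P. Bartlett, and M. I. Jordan, ``An instance-dependent analysis for the cooperative multi-player multi-armed bandit,'' in \emph{Proc. ALT}, 2023.

\bibitem{BBS} S. Bubeck, T. Budzinski, and M. Sellke, ``Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions,'' in \emph{Proc. COLT}, 2021.

\bibitem{LS} A. Liu and M. Sellke, ``The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication,'' in \emph{Proc. COLT}, 2022; arXiv:2202.09653.

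\bibitem{AG} Y. Afek and E. Gafni, ``Asynchrony from synchrony,'' arXiv:1203.6096, 2012.

\bibitem{SW} N. Santoro and P. Widmayer, ``Time is not a healer,'' in \emph{Proc. STACS}, 1989.

\bibitem{CFN} B. Charron-Bost, M. F\"ugger, and T. Nowak, ``Fast, robust, quantizable approximate consensus,'' in \emph{Proc. ICALP}, 2016.

\bibitem{Madow} W. G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol. 20, 1949.

\bibitem{AGTV} Y. Afek, E. Gafni, J. Tromp, and P. M. B. Vit\'anyi, ``Wait-free test-and-set,'' in \emph{Proc. WDAG}, 1992.

\bibitem{BenOr} M. Ben-Or, ``Another advantage of free choice: Completely asynchronous agreement protocols,'' in \emph{Proc. PODC}, 1983.

\bibitem{Karnin} Z. Karnin, ``Verification based solution for structured MAB problems,'' in \emph{Proc. NIPS}, 2016.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.

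\end{thebibliography}

\end{document}
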